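# UNNORMALISED SQUARED FAMILY MDPS: THE COMPUTATIONAL PRICE OF AN UNKNOWN NORMALISER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A factorised squared family MDP becomes a linear MDP once its features are divided by the normaliser of the transition density. When the next-state representation has to be learnt, that normaliser is unknown. We determine what this costs. Let the normaliser lie in $[1/\kappa,1]$, and ignore logarithms and polynomial factors in the dimension, horizon and number of actions. With unlimited computation, the regret over $K$ episodes is $\sqrt K$. We give a polynomial-time algorithm for arbitrary state spaces with regret $\kappa\sqrt K$. Our main theorem shows that, under the Learning with Errors (LWE) assumption, no polynomial-time algorithm improves on $\min\{K,\kappa\sqrt K\}$ by any power of $K$. Exploration is an essential part of this cost, because contextual bandits with the same model admit regret $\sqrt{\kappa K}$ in polynomial time.

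## 1 INTRODUCTION

Linear MDPs can be learnt in polynomial time with $\sqrt K$ regret (Jin et al., 2020). This guarantee needs features scaled so that every transition law has mass one, which is a recognised obstacle in practice (Zhang et al., 2022). Anonymous (2026) proposes to overcome it with squared families, whose normalisers have a closed form. That paper's regret analysis assumes known features and a normaliser equal to one, and its optimistic algorithm is not computationally efficient. Its practical algorithm learns the features and divides by the normaliser, but has no guarantee.

This leaves open whether a normaliser that is easy to evaluate makes reinforcement learning tractable. We study the question with known state-action features and unknown next-state features. The model is then a linear MDP in which each feature vector is known only up to a positive scalar. That scalar is itself an unknown linear function of the features.

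Our contributions are as follows.

- We give *Ratio LSVI-UCB*, which has regret $\tilde O(\kappa\sqrt K)$, runs in polynomial time and needs no optimisation or planning oracle.
- We prove a matching lower bound under LWE. It holds for squared family MDPs of constant horizon and constant rank. An efficient agent can neither reduce the power of $\kappa$ nor move $\kappa$ to a lower-order term.
- We contrast this with two easier problems. The dependence on $\kappa$ is polylogarithmic with unlimited computation, and at most $\sqrt\kappa$ for efficient contextual bandits.

## 2 RELATED WORKS

**Sample Efficient RL.** Our model is a low-rank MDP with unknown features. Such MDPs are learnable given non-convex optimisation oracles (Mhammedi et al., 2023). Our bound for unlimited computation is an application of Jin et al. (2021) and Xie et al. (2023), included for comparison. In logistic bandits, a conditioning constant, also written $\kappa$, can be removed from the leading regret term by an efficient algorithm (Faury et al., 2022). Here that is impossible.

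**Computational Hardness in RL.** Kane et al. (2022) prove hardness when the optimal value functions are linear. Golowich et al. (2024) separate exploration from regression using encrypted observations. Closest to our work, Rohatgi & Foster (2025) use continuous LWE to show that regression does not suffice for reward-free exploration in low-rank MDPs. These results do not identify the best regret attainable in polynomial time.

**Techniques.** Turning LWE samples into Gaussians supported on hidden parallel hyperplanes is an established method (Bruna et al., 2021; Gupte et al., 2022; Diakonikolas et al., 2022). We also use key-dependent linear operations on LWE samples (Applebaum et al., 2009) and multiplicative blinding (Aiello et al., 2001). Our new step plants a rare event across several time steps at once, which gives the sharp exponent.

## 3 PRELIMINARIES

### 3.1 Markov Decision Processes

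We consider an episodic MDP with a measurable state space $S$, $A$ actions, horizon $H$, a fixed initial state and a known reward $r\in[0,1]$. Write $x=(s,a)$. If the agent plays policy $\pi_k$ in episode $k$, then $\mathrm{Regret}(K)=\sum_{k\le K}(V^*-V^{\pi_k})$, with values taken at the initial state.

### 3.2 Squared Families

Building on Tsuchida et al. (2023), Anonymous (2026, Definition 5.1) uses transitions of the form

$$P(ds'\mid x)=\frac{\|Y(x)\xi(s')\|^2\,\mu(ds')}{z(x)},\qquad z(x)=\mathrm{Tr}\Big(Y(x)^\top Y(x)\int\xi\xi^\top d\mu\Big).\tag{1}$$

We take the matrix $Y(x)$ to be known, and $\xi,\mu$ to be arbitrary and unknown. The numerator equals $\phi(x)^\top\nu(ds')$, where $\phi=\mathrm{vec}(Y^\top Y)$ and $\nu=\mathrm{vec}(\xi\xi^\top)\mu$. An additive smoothing constant needs one more coordinate.

## 4 UNNORMALISED TRANSITION DYNAMICS

### 4.1 Definitions and Assumptions

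**Definition 4.1 (Unnormalised linear MDP).** *An MDP is unnormalised linear with dimension $d$ and range $\kappa$ if*

$$P(\cdot\mid x)=\frac{\phi(x)^\top\nu(\cdot)}{z(x)},\qquad z(x)=\phi(x)^\top\nu(S)\in[1/\kappa,1].$$

*Here $\phi(x)\in\mathbb R^d$ is known and $\|\phi\|\le1$. The vector measure $\nu$ is unknown, and $\|\int V d\nu\|\le\sqrt d$ for all $V:S\to[0,1]$.*

The case $\kappa=1$ is the linear MDP. An agent is *efficient* if it runs in time polynomial in $d,A,H,K,\kappa$ and the cost of evaluating $\phi$ and $r$. The following assumption is used only for the lower bound. Let $\mathbb T=\mathbb R/\mathbb Z$.

**Assumption 4.2 (LWE).** *Fix any $c>0$ and let $\sigma$ be uniform on $\{\pm1\}^n$. Consider independent samples $(a,\langle a,\sigma\rangle+e \bmod 1)$, with $a$ uniform on $\mathbb T^n$ and $e\sim N(0,n^{-2c})$. No randomised polynomial-time algorithm distinguishes them from uniform samples with constant advantage for all large $n$.*

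This form follows from standard LWE with polynomial modulus by the reductions of Micciancio (2018) and Gupte et al. (2022); see also Diakonikolas et al. (2022, Section 2).

### 4.2 Regret Upper Bounds

Let $\mathcal B$ be the ball of radius $\sqrt{2d}$ in $\mathbb R^{2d}$. For $v=(w,\zeta)\in\mathcal B$, define

$$f_v(x)=\mathrm{clip}_{[0,1]}\frac{\phi(x)^\top w}{\max\{\phi(x)^\top\zeta,\,1/\kappa\}},\qquad u_v(x)=\big(\phi(x),\,-f_v(x)\phi(x)\big).$$

For $V:S\to[0,H]$, the scaled backup $f^V(x)=H^{-1}\int V\,dP(\cdot\mid x)$ equals $f_{v^V}(x)$, where $v^V=(H^{-1}\int Vd\nu,\ \nu(S))$. Our algorithm rests on the identity

$$u_v(x)^\top v^V=z(x)\big(f^V(x)-f_v(x)\big).\tag{2}$$

Thus the weighted error of any candidate is linear in features that the agent can compute.

Put $\iota=\log(2dHK\kappa)$ and $\beta=C_0d^2\iota^2$ for a large absolute constant $C_0$. Let $J$ be the least odd integer above $16\iota$.

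**Algorithm 1: Ratio LSVI-UCB.** In episode $k$, set $V_{H+1}=0$. For $h=H,\dots,1$, perform the following steps, and then play the policy that is greedy for $(Q_h)$.

1. Let $(x_i,s_i')_{i<k}$ be the past transitions at step $h$, and let $y_i=V_{h+1}(s'_i)/H$.
2. Let $\mathcal C=\{v\in\mathcal B:\ 0\le\phi(x_i)^\top w\le\phi(x_i)^\top\zeta\text{ and }\phi(x_i)^\top\zeta\ge1/\kappa\text{ for all }i\}$.
3. From any point of $\mathcal C$, generate $4dK^2$ iterates of $v\leftarrow\mathrm{Proj}_{\mathcal C}(v+K^{-2}D(v))$, where $D(v)=\sum_i(y_i-f_v(x_i))u_v(x_i)$.
4. Draw $J$ iterates $v_1,\dots,v_J$ independently and uniformly. Set $\Lambda_j=I+\sum_iu_{v_j}(x_i)u_{v_j}(x_i)^\top$.
5. Set $U_h=\mathrm{median}_j\big(f_{v_j}+3\kappa\sqrt\beta\,\|u_{v_j}\|_{\Lambda_j^{-1}}\big)$, $Q_h=\min\{H,r+HU_h\}$ and $V_h=\max_aQ_h$.

The only optimisation is projection onto an explicit convex set, and $V_h$ is evaluated only at observed states. The algorithm is therefore efficient.

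**Theorem 4.3 (Upper bounds).** *In every MDP satisfying Definition 4.1:*

*(a) Algorithm 1 has expected regret $O\big(\kappa\,H^2A\,(d\iota)^{5/2}\sqrt K\big)$.*

*(b) An agent with unlimited computation attains expected regret $O\big(H^2A\,(d\iota)^{3/2}\sqrt K\big)$.*

The proof is in Appendix A. The backward pass follows Jin et al. (2020), and step 3 is in the spirit of the GLM-tron (Kakade et al., 2011).

**Remark 4.4 (Prediction is cheaper).** Since $z\ge1/\kappa$, Lemmas A.1 and A.3 show that on $k$ i.i.d. samples, $\mathrm{median}_jf_{v_j}$ has mean squared error $\tilde O(\kappa d^2/k)$ with high probability. Simchi-Levi & Xu (2022) convert regression error $R/k$ into contextual bandit regret $\tilde O(\sqrt{ARK})$. Stochastic contextual bandits in this model thus have efficient regret $\tilde O(d\sqrt{A\kappa K})$.

## 5 A MATCHING LOWER BOUND FOR EFFICIENT AGENTS

**Theorem 5.1 (Main theorem).** *Suppose Assumption 4.2 holds. For every $\alpha\in(0,1/2]$ and $\epsilon>0$ there is a constant horizon $H$ with the following property. For every efficient agent and infinitely many $K$, some MDP satisfying Definition 4.1 with $\kappa=K^\alpha$ and $d,A\le K^\epsilon$ gives*

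$$\mathbb E\,\mathrm{Regret}(K)\ \ge\ \kappa\,K^{1/2-\epsilon}.$$

*The MDP has the squared form (1) with a two-row matrix $Y$, and its transition operator has rank $O(H)$.*

**Corollary 5.2.** *Under Assumption 4.2, for $c\ge1$, $0\le b<1$ and any function $F$, no efficient agent guarantees either of the expected regret bounds*

$$F(H)(dA\iota)^c\big(\kappa^b\sqrt K+\kappa^c\big)\qquad\text{or}\qquad F(H)(dA\iota)^cK^b.$$

*Proof.* Take $\alpha=1/(2c)$ for the first bound and $\alpha=1/2$ for the second. Then take $\epsilon$ small. □

Theorem 5.1 is proved in Appendix B. The hard MDP is a combination lock whose progress is encrypted in the state. Progress survives mainly on a hidden hyperplane, where the normaliser is of order $1/\kappa$. Opening the lock raises the reward by about $\Delta$.

The difficulty is that a ratio of linear functions cannot act as a perfect gate. The lock reopens by accident at a rate of about $1/\kappa$. After $\kappa/\Delta^2$ episodes, these accidents reveal the reward structure statistically, so ignoring them gives at best a bound of $\sqrt{\kappa K}$. Our reduction reproduces the accidents exactly, without knowing the hyperplane. Its errors are spread over ordinary trajectories and change their probabilities by a factor of about $1\pm\Delta/\kappa$. They remain undetectable for $\kappa^2/\Delta^2$ episodes.

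## 6 DISCUSSIONS

**Limitations.** The lower bound is conditional on LWE. It matches the exponents of $\kappa$ and $K$, but we have not optimised the dependence on $d$, $A$ or $H$. As in linear MDPs, the next-state features and base measure are unrestricted, so particular architectures may be easier. The upper bounds need finitely many actions.

**Conclusions.** A closed-form normaliser does not by itself make RL tractable. If the unknown normaliser varies by a factor $\kappa$, the statistical cost is polylogarithmic in $\kappa$, while the cost to an efficient agent is linear in $\kappa$.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Concentration and Coverage

Let $\mathcal V$ consist of zero and all value functions of the form in step 5, with arbitrary $v_j\in\mathcal B$ and arbitrary $0\preceq\Sigma_j\preceq I$ in place of $\Lambda_j^{-1}$. Let $\Psi$ consist of all functions

$$f_v-f_{v'},\qquad z\cdot(f_v-f_{v'}),\qquad \max_{j\le J}\|u_{v_j}\|_{\Sigma_j}.$$

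Every $\psi\in\Psi$ satisfies $\psi^2\le2$. At a given step $h$, write $e_i^V=V(s_i')/H-f^V(x_i)$.

**Lemma A.1.** *With probability at least $1-1/K$, for all $k,h$, $V\in\mathcal V$ and $\psi\in\Psi$,*

$$\Big|\sum_{i<k}e_i^V\psi(x_i)\Big|\le\frac14\sum_{i<k}\psi(x_i)^2+\beta,\tag{3}$$

$$\sum_{i<k}\mathbb E^{\pi_i}\psi(s_h,a_h)^2\le2\sum_{i<k}\psi(x_i)^2+\beta.\tag{4}$$

*Proof.* Fix $V$ and $\psi$. By Hoeffding's lemma, $\exp(\pm2\sum e_i^V\psi(x_i)-\frac12\sum\psi(x_i)^2)$ is a supermartingale. Since $e^{-t}\le1-t/2$ on $[0,1]$, so is $\exp(\frac14\sum\mathbb E^{\pi_i}\psi^2-\frac12\sum\psi(x_i)^2)$.

We have $|f_v-f_{v'}|\le2\kappa\|v-v'\|$ and $|\sqrt t-\sqrt{t'}|\le\sqrt{|t-t'|}$. Maxima and medians are 1-Lipschitz in the supremum norm. Hence $\mathcal V$ and $\Psi$ have supremum-norm $1/K$-nets of logarithmic size $O(Jd^2\iota)$. Apply Ville's inequality and a union bound over the nets and over $h$. Passing from the nets to the full classes changes each sum by $O(1)$. □

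The next lemma is the coverability argument of Xie et al. (2023).

**Lemma A.2.** *Fix $h$. On the event of Lemma A.1, suppose $\psi_k\in\Psi$ and $\sum_{i<k}\psi_k(x_i)^2\le8\beta$ for every $k$. Then*

$$\sum_{k\le K}\mathbb E^{\pi_k}|\psi_k(s_h,a_h)|=O\big(A(d\iota)^{3/2}\sqrt K\big).$$

*Proof.* The transition laws form a bounded set spanning a space of dimension at most $d$. Choose a basis $(P_j)$ among them whose absolute determinant is at least half the supremum. By Cramer's rule, every transition law is at most $2\sum_jP_j$.

So there is a measure $m$ of mass at most $2dA$ under which the law of $(s_h,a_h)$ in episode $k$ has a density $\rho_k\le1$. For $h=1$ this holds because the initial state is fixed. Put $R_k=1+\sum_{i<k}\rho_i$. By Cauchy–Schwarz,

$$\sum_k\int\rho_k|\psi_k|\,dm\le\Big(\int\sum_k\frac{\rho_k^2}{R_k}\,dm\Big)^{1/2}\Big(\sum_k\int R_k\psi_k^2\,dm\Big)^{1/2}.$$

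Pointwise, $\sum_k\rho_k^2/R_k\le2\log(1+K)$. By (4), $\int R_k\psi_k^2\,dm\le4dA+17\beta$. Substitution gives the claim. □

### A.2 The Regression Step

Write $v^*=v^{V_{h+1}}$, $f=f^{V_{h+1}}$ and $\mathcal E(v)=\sum_iz(x_i)(f-f_v)(x_i)^2$.

**Lemma A.3.** *On the event of Lemma A.1, at least three quarters of the iterates in step 3 satisfy $\mathcal E(v)\le8\beta$.*

*Proof.* For $v\in\mathcal C$, neither truncation in $f_v$ is active at the data. Hence $u_v(x_i)^\top v=0$ and $D(v)^\top v=0$. Also $v^*\in\mathcal C$ and $\|D(v)\|^2\le2K^2$. Consecutive iterates $v,v^+$ therefore satisfy

$$\|v^+-v^*\|^2\le\|v-v^*\|^2-2K^{-2}D(v)^\top v^*+2K^{-2}.$$

The initial squared distance is at most $8d$. Telescoping shows that $D(v)^\top v^*$ averages at most 2 over the iterates.

By (2), (3) and $z\le1$,

$$D(v)^\top v^*=\mathcal E(v)+\sum_ie_i^{V_{h+1}}z(x_i)(f-f_v)(x_i)\ge\tfrac34\mathcal E(v)-\beta.$$

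So $\mathcal E$ averages at most $2\beta$. Markov's inequality finishes the proof. □

### A.3 Proof of Theorem 4.3

**Part (a).** Call $j$ good if $\mathcal E(v_j)\le8\beta$. By Lemma A.3 and Hoeffding's inequality, a majority is good at every $(k,h)$, except with additional probability $KHe^{-J/8}\le1/K$.

For good $j$, (2) gives $\|v^*\|_{\Lambda_j}^2\le2d+8\beta\le9\beta$. Applying (2) again, at every $x$,

$$|f-f_{v_j}|\le\kappa\,|u_{v_j}^\top v^*|\le3\kappa\sqrt\beta\,\|u_{v_j}\|_{\Lambda_j^{-1}}.$$

The median lies between two good entries. With $\psi_{k,h}=\max_j\|u_{v_j}\|_{\Lambda_j^{-1}}$, this gives

$$f\le U_h\le f+6\kappa\sqrt\beta\,\psi_{k,h}.$$

Backward induction yields $Q_h\ge Q_h^*$. Telescoping along the greedy policy,

$$V^*-V^{\pi_k}\le\sum_h\mathbb E^{\pi_k}\big[Q_h-r-Hf^{V_{h+1}}\big]\le6\kappa H\sqrt\beta\sum_h\mathbb E^{\pi_k}\psi_{k,h}.$$

Finally, $\sum_{i<k}\psi_{k,h}(x_i)^2\le\sum_j\mathrm{Tr}(I-\Lambda_j^{-1})\le2dJ\le\beta$, so Lemma A.2 applies. The failure events add at most $2H$ to the expected regret.

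**Part (b).** We use the GOLF algorithm of Jin et al. (2021). A tuple $(v_h)\in\mathcal B^H$ defines $Q_h=\min\{H,r+Hf_{v_h}\}$ and $V_h=\max_aQ_h\in\mathcal V$. Let

$$\ell_h(v)=\sum_{i<k}\big(f_v(x_i)-V_{h+1}(s_i')/H\big)^2.$$

Call the tuple feasible if $\ell_h(v_h)\le\min_{\mathcal B}\ell_h+2\beta$ for all $h$. The agent plays greedily for the feasible tuple with the largest initial value.

By (3),

$$\ell_h(v)-\ell_h(v^{V_{h+1}})\ge\tfrac12\sum_{i<k}(f_v-f^{V_{h+1}})(x_i)^2-2\beta.$$

Hence the tuple representing $Q^*$ is feasible. Also, every feasible tuple has residuals $f_{v_h}-f^{V_{h+1}}\in\Psi$ with empirical squared sum at most $8\beta$. The same telescoping and Lemma A.2 give the bound. □

## B PROOF OF THE LOWER BOUND

### B.1 Notations

Fix an integer $L$ and let $n\to\infty$. The symbol $\lesssim$ hides a factor $n^C$ with $C$ depending only on $L$. The parameters $K,\kappa,A$ and $\Delta\in(0,1/2]$ are chosen in Section B.5. The first three are polynomial in $n$, and $K,\kappa$ are sufficiently large powers of $n$. We ignore events and relative errors of size $e^{-\Omega(n)}$, since only polynomially many occur.

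After renaming the dimension and changing signs, an LWE sample is $u+e\,\mathbf e_n \bmod 1$. Here $u$ is uniform on $\{u\in\mathbb T^n:\langle\sigma,u\rangle=0\}$, with $\sigma\in\{\pm1\}^n$ and $\sigma_n=1$. The sample is *noiseless* if $e=0$.

The *height* of $y\in\mathbb R^n$ is $\langle\sigma,y\rangle$. A *Gaussian vector of height $q$* has law $N(0,nI)$ conditioned on that height. Let $G$ be the density of $N(0,n^2)$.

Set $M=n^3$ and $p_0=1$, and choose primes $p_{h+1}\in[M^{L+1}p_h,\,2M^{L+1}p_h]$. Then $p_L\lesssim1$. Define

$$\mathcal Q_h=p_h^{-1}\mathbb Z\cap[-n^2,n^2],\qquad\delta^2=\frac{n^6}{\kappa},\qquad\gamma(q)=\frac{\delta^2}{q^2+2\delta^2}.$$

Thus $\gamma\le\gamma(0)=1/2$, and

$$\eta:=\max_{h\le L}\sum_{q\in\mathcal Q_h\setminus\{0\}}\gamma(q)\le4\delta^2p_L^2\lesssim1/\kappa.$$

### B.2 The Hard MDP

Let $\tau=\delta/(n^2K)$ and $H=L+2$. The states are pairs $(h,y)$ with $0\le h\le L$, $y\in\tau\mathbb Z^n$ and $\|y\|\le n^2$, together with *win* and *lose*. The initial state is $(0,0)$. The reward is 1 at *win* and 0 elsewhere.

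An emission at layer $h\ge1$ draws a height $q\in\mathcal Q_h$, draws a Gaussian vector of that height, and rounds it to $\tau\mathbb Z^n$. There are two kinds:

- An **open** emission gives each integer $q$ probability $G(q)$.
- A **closed** emission gives each non-integer $q$ probability $G(q)/(p_h-1)$.

Rounding moves the height by at most $n\tau/2<1/(2p_L)$, so the state determines $q$.

Fix a *password* $(a_0^*,\dots,a_{L-1}^*)\in[A]^L$. Let $\tilde q=\langle\sigma,y\rangle$. From $(h,y)$ with $h<L$, action $a$ leads to an open emission with probability $\mathbf 1\{a=a_h^*\}\gamma(\tilde q)$, and to a closed emission otherwise. From $(L,y)$, the agent wins with probability $\frac12+\Delta\gamma(\tilde q)$ and loses otherwise.

**The MDP has the form (1).** Multiply these probabilities by $\tilde q^2+2\delta^2$. Each becomes $c_0\tilde q^2+c_a\delta^2$, with $c_0,c_1,\dots,c_A\in[0,2]$ depending only on the destination emission or terminal state. This equals $\|Y\xi\|^2$ for

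$$Y=\begin{pmatrix}y^\top&0\\0&\delta\,\mathbf e_a^\top\end{pmatrix},\qquad\xi=(\sqrt{c_0}\,\sigma,\sqrt{c_1},\dots,\sqrt{c_A}).$$

Use a separate block of columns for each layer, and one more column to send terminal states to *lose*. Let $\mu$ be the sum of the emission laws and the two terminal point masses; its total mass can be absorbed into $\xi$.

The rank is $O(L)$ and $d=((L+1)(n+A)+1)^2$. Divide $\phi$ by $n^5$ and $\nu$ by $n$. The norm conditions of Definition 4.1 then hold, and $\delta^2/n^6\le z\le1$, so the range is $\kappa$. The state space, rewards and features do not depend on $\sigma$ or the password.

Since $|\gamma'|\le1/\delta$, replacing $\gamma(\tilde q)$ by $\gamma(q)$ changes each transition by at most $1/(nK)$ in total variation. We make this replacement from now on. It changes policy values by $o(1/K)$ and the law of the whole interaction by $o(1)$.

Let $\lambda=(G(0)/2)^L$, so that $1/\lambda\lesssim1$.

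**Lemma B.1 (Low regret finds the password).** *Suppose $\eta=o(\lambda)$ and $\Delta K\lambda\to\infty$. An agent with expected regret at most $\Delta K\lambda/4$ plays the whole password in some episode with probability at least $1/4-o(1)$.*

*Proof.* Call an episode perfect if $q_1=\dots=q_L=0$. A perfect episode requires the password. It has probability at most $\lambda$ under any policy, with equality for the policy that always plays the password.

An imperfect episode with $q_L=0$ contains an open emission following a nonzero height. This has probability at most $L\eta$. Therefore

$$V^*\ge\tfrac12+\tfrac12\Delta\lambda,\qquad V^\pi\le\tfrac12+\tfrac12\Delta\,\mathbb P^\pi(\text{perfect})+(L+1)\Delta\eta.$$

Let $\vartheta$ be the probability of ever playing the password. Conditioning on the first such episode, the expected number of perfect episodes is at most $\vartheta(1+K\lambda)\le2\vartheta K\lambda$. The expected regret is thus at least $\Delta K\lambda(\frac12-\vartheta-o(1))$. □

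### B.3 Sampling Heights Without the Secret

**Lemma B.2 (Coset sampler).** *Let $\ell\le L$, let $B\in\mathbb R^{\ell\times\ell}$ satisfy $\|B-I\|\le1/2$, and let $c,c'\in\mathbb R^\ell$. There is a polynomial-time procedure that takes a vector $y$ and $\ell$ fresh samples, and outputs $\ell$ vectors with the following properties.*

*(a) Suppose the samples are noiseless and $y$ has height $q$. The output heights take each value*

$$(q_1',\dots,q_\ell')\in c+qc'+B\mathbb Z^\ell$$

*with probability $\det B\prod_iG(q_i')$. Given the heights, the outputs are independent Gaussian vectors of those heights.*

*(b) If the samples are uniform, the outputs are independent $N(0,nI)$ vectors, whatever the other inputs.*

*Proof.* Let $U$ be the $\ell\times n$ matrix of samples, and form $U'=BU+c\,\mathbf e_n^\top+c'y^\top$. Modulo $B\mathbb Z^\ell$, its columns are uniform subject to $U'\sigma\equiv c+qc'$ in case (a). In case (b) they are uniform without constraint.

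Independently replace each column by a point $t$ of its coset, chosen with probability proportional to the $N(0,nI_\ell)$ density at $t$. Since $\ell$ is constant, enumeration does this in polynomial time. Output the rows of the resulting matrix $X$.

Nonzero vectors of the dual lattice have length at least $2/3$. By Poisson summation, the Gaussian density sums to $(1\pm e^{-\Omega(n)})/\det B$ over every coset. Hence $X$ has the Gaussian density in case (b). In case (a), it has the Gaussian density restricted to the parallel affine subspaces $\{X:X\sigma\in c+qc'+B\mathbb Z^\ell\}$. Each subspace has mass proportional to $\prod_iG(q_i')$, and Poisson summation again gives the constant $\det B$. □

Suppose the current vector is at layer $h$ and has unknown height $q\in\mathcal Q_h$. Let $j$ be uniform on $\{1,\dots,p_{h+1}-1\}$. The sampler provides three operations.

**Close.** Use the coset $j/p_{h+1}+\mathbb Z$. This gives a closed emission.

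**Test$(q^0)$, for $q^0\in\mathcal Q_h$.** Use the coset $jp_h(q-q^0)/p_{h+1}+\mathbb Z$. If $q=q^0$, this gives an open emission. Otherwise $p_h(q-q^0)$ is a nonzero integer smaller than $p_{h+1}$ in absolute value. Multiplying it by $j$ gives a uniform nonzero residue, so the emission is closed.

**Plant$(q^0,\mathbf m)$, for $q^0\in\mathcal Q_h\setminus\mathbb Z$ and $\mathbf m\in(\mathbb Z\cap[-n^2,n^2])^\ell$, where $1\le\ell\le L-h$.** Put

$$\mathbf t=(1/p_{h+1},\dots,1/p_{h+\ell}),\qquad\mathbf b=(1,M,\dots,M^{\ell-1}),\qquad B=I+\mathbf t\mathbf b^\top.$$

Then $\|B-I\|\le1/2$ and $1\le\det B\le2$. Generate a block of vectors for layers $h+1,\dots,h+\ell$ from the coset

$$\mathbf m+M^Lp_h(q-q^0)\,\mathbf t+B\mathbb Z^\ell.$$

**Lemma B.3 (All or nothing).** *The block has heights $\mathbf m$ with probability $\mathbf 1\{q=q^0\}\det B\prod_iG(m_i)$. We call this a hit. Otherwise, its height at every layer $h+i$ lies in $\mathcal Q_{h+i}\setminus\mathbb Z$. We call this a miss.*

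*Proof.* A point of the coset is $\mathbf m+\mathbf k+N\mathbf t$, where $\mathbf k\in\mathbb Z^\ell$ and

$$N=\mathbf b^\top\mathbf k+M^Lp_h(q-q^0)\in\mathbb Z.$$

Points outside $[-n^2,n^2]^\ell$ have negligible total mass. For the others, $\|\mathbf k\|_\infty=O(n^2)<M/2$. Hence $|\mathbf b^\top\mathbf k|<M^L$ and $|N|<p_{h+1}$.

By uniqueness of base-$M$ expansions with digits in $(-M/2,M/2)$, we have $N=0$ exactly when $\mathbf k=0$ and $q=q^0$. If $N\ne0$, no coordinate of $N\mathbf t$ is an integer. Lemma B.2 gives the probability of a hit. □

### B.4 The Simulator

A *run* is a maximal sequence of consecutive open emissions. Let $\rho_h(\mathbf m)$ be the probability that a run starting at layer $h+1$ has height sequence $\mathbf m$ when all later actions are correct. It is $\prod_iG(m_i)$ times factors $\gamma(m_i)$ or $1-\gamma(m_i)$. So it is computable without $\sigma$ and is at most $\prod_iG(m_i)$.

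The simulator knows the password but not $\sigma$. It keeps unrounded vectors and shows their roundings to the agent. Outside a planted block, it answers a wrong action at layer $h$ with Close. It answers the correct action with one operation drawn as follows.

| Operation | Probability |
|---|---|
| Test$(q^0)$, $q^0\in\mathbb Z$ | $\gamma(q^0)$ |
| Test$(q^0)$, $q^0\notin\mathbb Z$ | $(1-\Delta)\gamma(q^0)$ |
| Plant$(q^0,\mathbf m)$ | $\Delta\gamma(q^0)\rho_h(\mathbf m)\big/\big(\det B\prod_iG(m_i)\big)$ |
| Close | the remainder |

The total probability of planting is at most

$$\omega:=\Delta\eta L(2n^2+1)^L\lesssim\Delta/\kappa.$$

The first three rows sum to at most $\frac12+\eta+\omega<1$, so the table is valid.

The first vector of a planted block is shown at once. Later vectors are shown one at a time while the actions remain correct. After a wrong action, or once the block is exhausted, the simulator leaves the block using Close.

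If the vector at layer $L$ comes from a block whose target $\mathbf m$ ends in 0, the agent wins. Otherwise a fair coin decides. The simulator never needs to know whether a block was a hit.

**Lemma B.4 (Accuracy).** *Use noiseless samples and fix an action sequence. Every height sequence has simulated probability within a factor $1\pm\chi$ of its probability in the MDP, where $\chi\lesssim\Delta/\kappa$. If the actions differ from the password, the same holds jointly with the final outcome.*

*Proof.* Define a reference process by replacing every miss with a single closed emission outside any block.

**Step 1: the reference process against the MDP.** Consider a correct action at height $q$ outside a block. If $q\in\mathbb Z$, no hit is possible, and an open emission follows with probability $\gamma(q)$. If $q\notin\mathbb Z$, a Test starts a run with probability $(1-\Delta)\gamma(q)$. By Lemma B.3, a hit with heights $\mathbf m$ has probability $\Delta\gamma(q)\rho_h(\mathbf m)$.

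Both ways of starting a run give it the same law, and a wrong action ends either kind. So the heights have exactly their MDP law. Moreover, given the heights, each run that follows a closed state was planted with probability $\Delta$.

If some action is wrong, the episode contains a closed state. When $q_L=0$, the final run therefore follows a closed state. The conditional probability of winning is thus $\frac12+\frac\Delta2\mathbf 1\{q_L=0\}$. This differs from $\frac12+\Delta\gamma(q_L)$ by at most $\Delta\eta$. Both outcomes have probability at least $1/4$, so the likelihood ratio is $1\pm O(\Delta\eta)$.

**Step 2: the simulator against the reference process.** We compare the laws of the rest of the episode, started outside a block, by backward induction on $h$. They agree at $h=L$.

At an earlier layer, the simulator moves probability at most $\omega$ from the closed emission to misses. The closed emission has reference probability at least $1/2$. So this layer reduces any trajectory's probability by a factor no smaller than $1-2\omega$.

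For the upper bound, consider a miss that shows exactly $i$ heights $q_{h+1},\dots,q_{h+i}$. Summing Lemma B.2 over the heights not shown, its probability is

$$\lesssim\ \omega\prod_{l\le i}G(q_{h+l}).$$

It is followed by a closed emission or by the final outcome. By Lemma B.3, all the heights shown are non-integers. The reference process can therefore produce them by $i$ closed emissions, and then make the same next move, with probability at least

$$2^{-i-1}\prod_{l\le i}\frac{G(q_{h+l})}{p_{h+l}}.$$

If the episode has not ended, both processes continue from the same state outside a block, where the induction hypothesis applies. There are at most $L$ values of $i$, and $p_L\lesssim1$. Thus misses at this layer add a relative error $\lesssim\omega$.

Over $L$ layers, the relative error remains $\lesssim\omega$. Combining the two steps proves the lemma. □

### B.5 Proof of Theorem 5.1

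**Choice of parameters.** Set $L=\lceil6/\epsilon\rceil$. Choose $C=C(L)$ such that

$$\chi,\ L\omega\le n^C\Delta/\kappa,\qquad\eta\le n^C/\kappa,\qquad\lambda\ge n^{-C}.$$

For a sufficiently large integer $c$, take

$$K=n^c,\qquad\kappa=K^\alpha,\qquad A=\lceil K^{2/L}\rceil,\qquad\Delta=\frac{\kappa}{n^{C+1}\sqrt K}.$$

For large $n$, we have $\Delta\le1/2$ and $d,A\le K^\epsilon$, and the hypotheses of Lemma B.1 hold. Also

$$\frac{\Delta K\lambda}{4}\ge\frac{\kappa\sqrt K}{4n^{2C+1}}\ge\kappa K^{1/2-\epsilon}.$$

Suppose an efficient agent has expected regret below $\kappa K^{1/2-\epsilon}$ on all these MDPs for all large $n$. We build a distinguisher. It draws a uniform password and runs the agent against the simulator, within the agent's time bound. It stops and accepts as soon as the agent plays the whole password in one episode. Otherwise it rejects. This takes time polynomial in $n$.

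**Noiseless samples.** The agent's action probabilities, and the laws of the vectors given their heights, are the same in the simulator and the MDP. They cancel in likelihood ratios.

The experiment stops before the outcome of any password episode is shown. By Lemma B.4, each episode therefore has conditional likelihood ratio $1\pm\chi$, and conditional KL divergence at most $\chi^2$. The chain rule and Pinsker's inequality bound the total variation distance between the stopped experiments by $\chi\sqrt K\le1/n$. By Lemma B.1, the distinguisher accepts with probability at least $1/4-o(1)$.

**LWE samples.** Couple each sample with its noiseless version. Let the noise have standard deviation $n^{-c''}$, so that every noise term is at most $n^{1-c''}$ in absolute value.

Each call of the sampler amplifies existing errors by a factor $\lesssim1$, and an episode makes at most $L$ calls. Corresponding cosets therefore differ by $\lesssim n^{-c''}$. Their Gaussian weights have relative differences of the same order, so the chosen lattice points can be coupled to agree except with probability $\lesssim n^{-c''}$.

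The noiseless coordinates are Gaussian given the heights. So the rounded vectors differ with probability $\lesssim n^{-c''}/\tau$ per episode. Since $K/\tau$ is polynomial in $n$, a large constant $c''$ makes the two experiments identical with probability $1-o(1)$. The acceptance probability is still at least $1/4-o(1)$.

**Uniform samples.** By Lemma B.2(b), the emitted vectors are independent Gaussians, independent of the password and of the operations chosen. Given the states and actions of an episode, the probability of winning is within $L\omega$ of $1/2$.

By the chain rule and Pinsker's inequality, the interaction is within $O(L\omega\sqrt K)=o(1)$ in total variation of one with fair outcomes. That interaction is independent of the password. The acceptance probability is therefore at most $K/A^L+o(1)=o(1)$.

The distinguisher has advantage $1/4-o(1)$, contradicting Assumption 4.2. □
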